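# THE POLYHEDRAL ERROR BOUND IS SHARP FOR WORST-CASE $L^p$ STRESS DESIGN WITH FIXED PARTS, $p>d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscenario approach to worst-case shape optimization replaces a finite-dimensional convex set $\mathcal G$ of loads by finitely many load cases. Caubet, Dambrine, Gargantini, and Maynadier proved that it converges. We find its best possible general error bound when the constraint is the $L^p$-norm of the von Mises stress, with $d\in\{2,3\}$ and $d<p<\infty$, and the shapes lie between a fixed part and a hold-all domain. By convexity, a set of load cases recovers at least the fraction $r$ of the optimal worst-case stress, where $r$ is the inradius of its symmetric convex hull relative to $\mathcal G$. For each $\mathcal G$ and each tolerance, we construct one smooth design problem in which every set of load cases recovers no more than this fraction, up to the tolerance. This holds among all Lipschitz shapes, and also under a cone condition with small enough parameter. We deduce the exact safety factor that $N$ load cases require over this family of problems. Below it, the optimal volume can be underestimated by an arbitrarily large factor, even if the load cases are chosen with full knowledge of the problem. For an ellipsoid of loads of dimension $n\ge2$, a safety factor $K>1$ requires at least $(1-K^{-2})^{-(n-1)/2}$ load cases.

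**Key words.** worst-case shape optimization, von Mises stress, load scenarios, lower bounds, thin junctions

**MSC codes.** 49Q10, 74P10, 90C34, 52A27

## 1. Introduction.

A structure that must resist a continuum of loads is usually designed against a few of them. Caubet, Dambrine, Gargantini, and Maynadier [8, Theorem 2.7] justify this practice: under a uniform cone condition, the optimal shapes accumulate at solutions of the worst-case problem as the load cases fill the load set. They also recall that a polyhedron needs exponentially many vertices to approximate a smooth convex set, and they infer a curse of dimensionality.

That count concerns the load set, whereas the designer only needs the optimum. A few load cases adapted to the structure might determine the optimum while approximating the load set poorly. We show that no such saving exists in general for the stress constraint used in [8].

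**Problem statement.** Let $d\in\{2,3\}$. The material is homogeneous and isotropic, with stress $\sigma(u)=A\varepsilon(u)=2\mu\varepsilon(u)+\lambda(\operatorname{div}u)\mathbb I$, where $\mu>0$ and $d\lambda+2\mu>0$. A *design problem* consists of:

- two smooth bounded domains $\Omega_0\subset D\subset\mathbb R^d$, the fixed part and the hold-all domain;
- a union $\Gamma_{\rm D}$ of components of $\partial D$, one of which is also a component of $\partial\Omega_0$;
- an open portion $\Gamma_{\rm N}$ of $(\partial\Omega_0\cap\partial D)\setminus\Gamma_{\rm D}$;
- a linear map $\xi\mapsto g_\xi$ from $\mathbb R^n$ to $C_c^\infty(\Gamma_{\rm N})^d$.

Let $\mathcal S_{\rm Lip}$ be the set of all Lipschitz domains $\Omega$ with $\Omega_0\subset\Omega\subset D$. No bound is imposed on their topology or their Lipschitz constants. The displacement $u_{\Omega,\xi}\in H^1(\Omega)^d$ solves

$$
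\left\{\begin{aligned}
-\operatorname{div}\sigma(u_{\Omega,\xi})&=0&&\text{in }\Omega,\\
\sigma(u_{\Omega,\xi})\mathbf n&=g_\xi&&\text{on }\Gamma_{\rm N},\\
u_{\Omega,\xi}&=0&&\text{on }\Gamma_{\rm D}\cap\partial\Omega,\\
\sigma(u_{\Omega,\xi})\mathbf n&=0&&\text{on the rest of }\partial\Omega.
\end{aligned}\right.\tag{1.1}
$$

The constraint functional, with values in $[0,\infty]$, is

$$
h(\xi,\Omega)=\|s(\sigma(u_{\Omega,\xi}))\|_{L^p(\Omega)},\qquad s(\sigma)^2=\tfrac32|\sigma|^2-\tfrac12(\operatorname{tr}\sigma)^2 .
$$

Here $s$ is the von Mises stress, in its plane stress form if $d=2$. It is a seminorm that dominates the norm of the deviator $\operatorname{dev}\sigma$, and $s(e\otimes e)=1$ for unit vectors $e$. For $d=3$ and $p=6$, $h$ is the functional of [8, (4.1)].

The parameter $\xi$ ranges over a compact convex set $\mathcal G$ that spans $\mathbb R^n$. A *scenario set* is a nonempty compact subset $\mathcal F\subset\mathcal G$. Given a class $\mathcal S_{\rm adm}\subset\mathcal S_{\rm Lip}$, we define the least volume at a given stress and the least stress at a given volume:

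$$
\begin{aligned}
\mathcal V(\mathcal F,\tau)&=\inf\Big\{\operatorname{Vol}(\Omega):\ \Omega\in\mathcal S_{\rm adm},\ \sup_{\xi\in\mathcal F}h(\xi,\Omega)\le\tau\Big\},\\
\Phi(\mathcal F,V)&=\inf\Big\{\sup_{\xi\in\mathcal F}h(\xi,\Omega):\ \Omega\in\mathcal S_{\rm adm},\ \operatorname{Vol}(\Omega)\le V\Big\}.
\end{aligned}
$$

The worst-case problem is the case $\mathcal F=\mathcal G$. The multiscenario approach takes $\mathcal F$ finite.

**State of the art.** Worst-case design has mostly been studied for the compliance [6, 9, 12], and load cases are generated adaptively in [15]. In convex models such as the truss problem of [6], a good choice is very effective. For an $n$-dimensional ellipsoid, the minimax theorem provides a least favorable covariance matrix, and its $n$ eigenvectors give the exact optimal value.

For general semi-infinite programs, see [7] for adaptive discretization and [20] for convergence rates. Scenario reduction that exploits the feasible set is developed in [13]. The closest lower bound that we know is due to Turan, Jäschke, and Kannan [22]. They give a finite-dimensional program for which every discretization needs exponentially many points to reach a fixed accuracy. In [11, Theorem F.5], a robust linear program with an arbitrarily large gap is built against a given insufficient set of directions.

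In these examples the constraint and the feasible set can be chosen at will. Here the constraint comes from (1.1), and a lower bound must account for every shape, including fine microstructures and compliant mechanisms.

Our mechanism is related to the singular optima of stress-constrained trusses, in which a thin bar is overstressed by the strain that its neighbors impose [21, 14, 10, 1]. Thin junctions and their reduction to springs are also classical [16]. We prove the junction estimates that we need, since the material in our junctions is arbitrary.

**Contribution and organization of the paper.** Section 2 states the results, which all assume $d<p<\infty$ apart from the elementary Proposition 2.1. Theorem 2.3 gives one design problem, depending on $\mathcal G$ and on the tolerances, in which the bound supplied by convexity is almost attained by all scenario sets at once. Corollaries 2.4 and 2.5 give the resulting safety factor and the number of load cases. Compared with [22, 11], the constant is exact, the load set is arbitrary, and the example is a problem of linear elasticity.

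These results follow from Proposition 2.2, which shows that a stress constraint can reduce free shape design to a choice from a prescribed finite list. Section 3 describes the structure, which relies on fixed parts. Section 4 proves the stress estimates.

## 2. Accuracy of the multiscenario approach.

### 2.1. The bound given by convexity.

The formula $\|v\|_*=\max_{\xi\in\mathcal G}|v\cdot\xi|$ defines a norm on $\mathbb R^n$. The *relative inradius* of a scenario set is

$$
r(\mathcal F)=\max\{r\ge0:\ r\mathcal G\subset\operatorname{hull}(\mathcal F\cup-\mathcal F)\}=\min_{\|v\|_*=1}\ \max_{\xi\in\mathcal F}|v\cdot\xi|.\tag{2.1}
$$

The two expressions agree by the separation theorem.

**PROPOSITION 2.1.** *For every design problem, every class $\mathcal S_{\rm adm}$, and every scenario set with $r=r(\mathcal F)>0$,*

$$
r\,\Phi(\mathcal G,V)\le\Phi(\mathcal F,V)\le\Phi(\mathcal G,V),\qquad
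\mathcal V(\mathcal G,\tau/r)\le\mathcal V(\mathcal F,\tau)\le\mathcal V(\mathcal G,\tau).
$$

*Proof.* The function $h(\cdot,\Omega)$ is convex, even, and positively homogeneous. Hence $r\sup_{\mathcal G}h\le\sup_{\mathcal F}h\le\sup_{\mathcal G}h$ for each $\Omega$. ∎

This standard argument uses neither mechanics nor optimality. Nevertheless, it cannot be improved.

### 2.2. Main theoretical results.

From now on $d<p<\infty$, and the material and $\mathcal G$ are fixed. The following statement is proved in sections 3 and 4.

**PROPOSITION 2.2.** *Let $v_1,\dots,v_m\in\mathbb R^n$ satisfy $\|v_j\|_*\le1$, and let $0<\delta<1<M$. There exist a design problem and smooth shapes $\Omega_1,\dots,\Omega_m,\Omega_*\in\mathcal S_{\rm Lip}$, where $\Omega_1,\dots,\Omega_m$ have the same volume $V_0$, with the following properties.*

(i) *For all $\xi\in\mathcal G$ and $1\le j\le m$,*
$$\big|h(\xi,\Omega_j)-|v_j\cdot\xi|\big|\le\delta,\qquad h(\xi,\Omega_*)\le\delta.$$

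(ii) *If $\Omega\in\mathcal S_{\rm Lip}$ satisfies $\operatorname{Vol}(\Omega)\le MV_0$ and $\sup_{\mathcal G}h(\cdot,\Omega)\le2$, then there is $j\in\{1,\dots,m\}$ such that*
$$h(\xi,\Omega)\ge|v_j\cdot\xi|-\delta\qquad\text{for all }\xi\in\mathcal G.$$

Thus no shape of moderate volume and stress combines the advantages of two members of the list. We can now state the main result.

**THEOREM 2.3.** *Let $d\in\{2,3\}$, $d<p<\infty$, and $0<\delta<1<M$. There exist a design problem, a number $V_0>0$, and a finite family $\mathcal S_0$ of smooth shapes such that the following holds for every class $\mathcal S_0\subset\mathcal S_{\rm adm}\subset\mathcal S_{\rm Lip}$. For every scenario set $\mathcal F\subset\mathcal G$ and every $V\in[V_0,MV_0]$,*

$$
|\Phi(\mathcal F,V)-r(\mathcal F)|\le\delta.\tag{2.2}
$$

*Moreover, $\mathcal V(\mathcal G,\tau)<\infty$ for all $\tau\ge\delta$.*

*Proof.* Choose a $\delta/2$-net $v_1,\dots,v_m$ of the unit sphere of $\|\cdot\|_*$. Apply Proposition 2.2 with tolerance $\delta/2$, and let $\mathcal S_0=\{\Omega_1,\dots,\Omega_m,\Omega_*\}$. The shape $\Omega_*$ gives the last assertion.

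Let $v$ attain the minimum in (2.1), and choose $j$ with $\|v-v_j\|_*\le\delta/2$. Then

$$h(\xi,\Omega_j)\le|v\cdot\xi|+\delta\qquad\text{for all }\xi\in\mathcal G,\tag{2.3}$$

so $\Phi(\mathcal F,V)\le r(\mathcal F)+\delta$.

By (ii), every shape of volume at most $MV_0$ satisfies $\sup_{\mathcal G}h\ge1-\delta$. Proposition 2.1 then gives $\Phi(\mathcal F,V)\ge r(\mathcal F)(1-\delta)\ge r(\mathcal F)-\delta$. This bound is trivial if $r(\mathcal F)=0$. ∎

Since $\mathcal S_0$ is finite and its members are smooth, $\mathcal S_{\rm adm}$ may consist of all shapes of $\mathcal S_{\rm Lip}$ that satisfy the $\varepsilon$-cone condition of [8], for any small enough $\varepsilon$. It may also be a class of uniformly smooth shapes, or the whole of $\mathcal S_{\rm Lip}$.

Let $r_N$ be the maximum of $r(\mathcal F)$ over the scenario sets with at most $N$ points. The next result identifies $1/r_N$ as the exact safety factor for $N$ load cases.

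**COROLLARY 2.4.** *Let $d<p<\infty$, $N\ge1$, and $K\ge1$.*

(a) *If $Kr_N\ge1$, there is a set $\mathcal F$ of at most $N$ load cases such that $\mathcal V(\mathcal G,K\tau)\le\mathcal V(\mathcal F,\tau)$ for every design problem, class, and threshold.*

(b) *If $Kr_N<1$, then for every $M>1$ there are a design problem and a threshold $\tau$ such that every set $\mathcal F$ of at most $N$ load cases satisfies*
$$M\,\mathcal V(\mathcal F,\tau)\le\mathcal V(\mathcal G,K\tau)<\infty.$$
*This holds for all the classes allowed in Theorem 2.3.*

*Proof.* Part (a) follows from Proposition 2.1. For (b), choose $\delta>0$ with $K(r_N+2\delta)<1-\delta$, and put $\tau=r_N+2\delta$. By (2.2), $\Phi(\mathcal F,V_0)<\tau$ and $\Phi(\mathcal G,MV_0)>K\tau$. Hence $\mathcal V(\mathcal F,\tau)\le V_0$ and $\mathcal V(\mathcal G,K\tau)\ge MV_0$. The latter value is finite because $K\tau\ge\delta$. ∎

In case (b), every solution of the multiscenario problem exceeds the threshold by more than the factor $K$ under some admissible load. The problem is fixed before $\mathcal F$ is chosen, so this also applies to load cases generated adaptively.

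**COROLLARY 2.5.** *Let $\mathcal G$ be a centered ellipsoid in $\mathbb R^n$, $n\ge2$, and let $K>1$. The conclusion of Corollary 2.4(b) holds whenever*

$$N<(1-K^{-2})^{-(n-1)/2}.$$

*In particular, it holds if $N<e^{(n-1)/(2K^2)}$, or if $K=1+\epsilon$ and $N<(2\epsilon)^{-(n-1)/2}$.*

*Proof.* We use the classical covering argument; compare [5]. After a linear change of variables, $\mathcal G$ is the unit ball. Let $v$ be uniformly distributed on the sphere. For $|\xi|\le1$ and $0<r<1$,

$$
\mathbb P(|v\cdot\xi|\ge r)\le\frac{\int_0^{1-r^2}x^{(n-3)/2}(1-x)^{-1/2}\,dx}{\int_0^1x^{(n-3)/2}(1-x)^{-1/2}\,dx}\le(1-r^2)^{(n-1)/2}.\tag{2.4}
$$

The second inequality follows by substituting $x=(1-r^2)y$ in the numerator. If $r_N\ge1/K$, then by (2.1) some $N$ of these events, with $r=1/K$, cover the sphere. This contradicts the assumption on $N$. ∎

The last bound is the vertex count of [8, (2.3)], now as a lower bound for the optimization problem itself.

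*Remark 2.6.* Let $\mathcal G$ be the unit ball, equipped with any probability distribution, and let $0<r<1$. By (2.3), (2.4), and Fubini's theorem, one of the shapes $\Omega_j$ has $h>r+\delta$ with probability at most $(1-r^2)^{(n-1)/2}$. Yet if $r+2\delta<1$, every shape that always respects this threshold is more than $M$ times heavier.

*Remark 2.7.* Suppose that $h$ is replaced by the square root of the compliance and that the class is stable under finite unions. Then (2.2) is impossible for $M\ge n\ge2$ and small $\delta$. Indeed, choose $\xi_1,\dots,\xi_n\in\mathcal G$ maximizing the absolute value of their determinant. Every $\xi\in\mathcal G$ has coordinates in $[-1,1]$ in this basis. Since $r(\{\xi_i\})=0$, (2.2) gives for each $i$ a shape of volume at most $V_0$ with $h(\xi_i,\cdot)\le2\delta$. Adding material does not increase the compliance, so the union of these shapes has $\sup_{\mathcal G}h\le2n\delta$. This contradicts (2.2) for $\mathcal F=\mathcal G$.

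## 3. Construction of the structure.

A lever is hinged on a clamped base and held by a thin fixed pin, which we call the *gauge*. A small load on the lever produces the stress $v_1\cdot\xi$ in the gauge. The designer may relieve the gauge by placing material in $m$ short *links* between the lever and the base. A second load deforms the base so that link $j$ is unstretched exactly when the gauge has stress $v_j\cdot\xi$.

The links have much smaller volume than the gauge. Since $p>2$, the stress constraint lets them store very little energy. Each link therefore either carries almost no force or has almost no elongation, whatever its shape. The only other way to hold the lever is to attach it to a very distant wall, which requires a large volume.

Multiplying $A$ by a positive constant does not change the stresses. We therefore normalize Young's modulus so that, for some $\nu$,

$$A^{-1}(e_d\otimes e_d)=e_d\otimes e_d-\nu(\mathbb I-e_d\otimes e_d).\tag{3.1}$$

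### 3.1. Geometry.

We write $x=(x',x_d)$ and identify $\mathbb R^{d-1}$ with $\{x_d=0\}$. There are two small parameters. The first, $\eta\in(0,1)$, is fixed in subsection 4.3. The second, $t$, then tends to zero. Constants $C$ and the symbols $O$ and $o$ may depend on everything chosen before $t$. They are uniform in $\xi\in\mathcal G$ and in the shape.

Since $p>d$, we can fix $\beta$ with $\max\{\frac{d-1}{p-1},\frac d{d+2}\}<\beta<1$. Let $a$ be the measure of the ball of radius $t$ in $\mathbb R^{d-1}$, and put

$$\ell=t^\beta,\qquad\omega=a\ell,\qquad\kappa=t^{1-d/2}|\log t|^{1/2},\qquad\Lambda=\exp(t^{-d}).$$

For every $k\ge0$, these quantities satisfy

$$t^d|\log t|^k=o(\omega),\qquad\ell^p=o(\omega),\qquad\ell^{d+2}\le t^d,\qquad\kappa\sqrt\omega=o(\ell).\tag{3.2}$$

*Attachment points.* Let $y_j=c_je_1$, where $c_0=1$ and $c_j=2+j/m$ for $1\le j\le m$. Let $Z=\{0\}$ if $d=2$ and $Z=\{0,e_2\}$ if $d=3$. The rigid displacements that vanish on $Z$ are the multiples of

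$$R(x)=x_1e_d-x_de_1.$$

*Massive parts.* Fix three smooth connected open sets as follows.

- The base $B^-$ lies in $\{x_d<0,\ |x|<8\}$ and contains $\{|x'|<4,\ -1<x_d<0\}$. It has a spherical cavity, whose boundary is denoted by $\Gamma_{\rm D}^-$.
- The set $\widehat B$ lies in $\{x_d>0,\ |x|<8\}$ and contains $\{|x'|<4,\ 0<x_d<1\}$.
- The set $\widehat W$ contains $\widehat B\cup\{|x|>10\}$, and $\widehat W\cap\{|x|<9\}\subset\{x_d>0\}$.

Let $\gamma(x)\in[\eta,1]$ be a smooth function of $x_1$, equal to $1$ for $x_1\le3/2$ and to $\eta$ for $x_1\ge2$. We open a gap above the base with the map $\Psi(x)=x+\ell\gamma(x)e_d$. The lever and its extension to the wall are

$$B^+=\Psi(\widehat B),\qquad W=\Psi(\widehat W)\cap\{|x|<\Lambda\}.$$

We write $\gamma_j=\gamma(y_j)$ and $\ell_j=\gamma_j\ell$. Thus $\gamma_0=1$ and $\gamma_j=\eta$ for $j\ge1$.

*Pins and pads.* Fix a nonincreasing profile $\phi:[0,\infty)\to[1,2]$, equal to $1$ on $[1,\infty)$, such that $\{x_d<0\}\cup\{x_d\ge0,\ |x'|<\phi(x_d)\}$ is a smooth domain. A connector of radius $\rho$ at $y$ is the set

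$$
P(y,\rho)=\Big\{0\le x_d\le\ell\gamma(y),\ \ |x'-y|<\rho\,\phi\Big(\frac{\min\{x_d,\ \ell\gamma(y)-x_d\}}\rho\Big)\Big\}.
$$

The *pins* are $P_j=P(y_j,t)$. The pin $P_0$ is the gauge, and $P_1,\dots,P_m$ are the links. The hinge $P_Z$ is the union of the *pads* $P(z,\ell/3)$, $z\in Z$. We define

$$
\begin{gathered}
\Omega_0=B^-\cup B^+\cup P_Z\cup P_0,\qquad\Omega_j=\Omega_0\cup P_j,\qquad\Omega_*=\Omega_0\cup W,\\
D=\Omega_*\cup P_1\cup\dots\cup P_m,\qquad\Gamma_{\rm D}=\Gamma_{\rm D}^-\cup\{|x|=\Lambda\}.
\end{gathered}
$$

For small $t$, all these domains are smooth. The common volume $V_0$ of $\Omega_1,\dots,\Omega_m$ stays bounded as $t\to0$.

Each pin has a *shank*, a surrounding *tube*, and two *feet*:

$$
\begin{aligned}
S_j&=\{|x'-y_j|<t,\ t<x_d<\ell_j-t\},\\
T_j&=\{|x'-y_j|<4t,\ -t<x_d<\ell_j+t\},\qquad Q_j^\pm=T_j\cap B^\pm.
\end{aligned}
$$

We have $|S_j|=\gamma_j\omega(1+o(1))$, while $P_j\setminus S_j$ and $Q_j^\pm$ have measure $O(t^d)$. We denote by $\zeta_j(x_d)$ the piecewise affine cutoff that vanishes outside $(t,\ell_j-t)$ and equals $1$ on $[2t,\ell_j-2t]$.

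### 3.2. Loads.

Let $\Gamma^-=\{|x'+2e_1|<1,\ x_d=0\}$, $\Gamma^+=\Gamma^-+\ell e_d$, and $\Gamma_{\rm N}=\Gamma^-\cup\Gamma^+$. For $f\in C_c^\infty(\Gamma^-)^d$, let $U^f$ be the displacement of the base alone, clamped on $\Gamma_{\rm D}^-$ and loaded by $f$. It is smooth up to the boundary. The next lemma is an instance of the duality between unique continuation and Runge approximation [17].

**LEMMA 3.1.** *The values of $U^f$ at the points of $Z\cup\{y_0,\dots,y_m\}$ can be prescribed arbitrarily.*

*Proof.* Denote these points by $z_i$. Suppose that $\sum_iq_i\cdot U^f(z_i)=0$ for all $f$. We must show that all the vectors $q_i$ vanish.

Let $G$ be the Green field of the base for the point forces $q_i$ at $z_i$. It is smooth on $\overline{B^-}$ away from the $z_i$. For every smooth $w$ vanishing on $\Gamma_{\rm D}^-$, it satisfies

$$\sum_iq_i\cdot w(z_i)=-\int_{B^-}G\cdot\operatorname{div}\sigma(w)+\int_{\partial B^-\setminus\Gamma^-_{\rm D}}G\cdot\sigma(w)\mathbf n.$$

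Taking $w=U^f$ shows that $G=0$ on $\Gamma^-$. Its traction also vanishes there, so its extension by zero across $\Gamma^-$ solves the Lamé system. By analyticity, $G=0$ in $B^-$. The identity above now gives $q_i=0$. ∎

Put $b_0=0$ and $b_j=v_j\cdot\xi$ for $j\ge1$, so that $|b_j|\le1$ on $\mathcal G$. By Lemma 3.1, we can choose $f_\xi$, linear in $\xi$ and independent of $t$, such that $U_\xi=U^{f_\xi}$ satisfies

$$U_\xi=0\ \text{ on }Z,\qquad U_\xi(y_j)=b_jR(y_j)=b_jc_je_d\quad(0\le j\le m).$$

We extend $U_\xi$ smoothly to $\mathbb R^d$, linearly in $\xi$. Fix also a smooth traction $g^+(x')$, parallel to $e_d$ and compactly supported in $\Gamma^+$, such that the functional

$$\vartheta(w)=\int_{\Gamma^+}g^+\cdot w$$

satisfies $\vartheta(R)=1$. The loads are

$$g_\xi=\ell f_\xi\ \text{ on }\Gamma^-,\qquad g_\xi=a\,b_1\,g^+\ \text{ on }\Gamma^+.\tag{3.3}$$

We estimate $\widehat h=\omega^{-1/p}h$ for these loads and rescale them at the end.

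Let $\chi$ equal $0$ on $B^-$, $1$ on $W$, and $x_d/(\ell\gamma)$ on the pins and pads. For $\theta\in\mathbb R$, define

$$\widetilde u_{\xi,\theta}=\ell\big((1-\chi)U_\xi+\chi\,\theta R\big).$$

Its strain is $\ell\varepsilon(U_\xi)$ in $B^-$ and zero in $W$. For bounded $\xi$ and $\theta$, its gradient in the gap is $\gamma^{-1}(\theta R-U_\xi)\otimes e_d+O(\ell)$. Hence

$$
\varepsilon(\widetilde u_{\xi,\theta})=
\begin{cases}\alpha_j\,e_d\otimes e_d+O(\ell)&\text{in }P_j,\\ O(\ell)&\text{in }P_Z,\end{cases}
\qquad\alpha_j=\frac{c_j(\theta-b_j)}{\gamma_j}.\tag{3.4}
$$

### 3.3. Motion of the lever.

We use Korn's inequalities in the following forms [19, Chapter I]. On a bounded Lipschitz domain, $w$ is within $H^1$-distance $C\|\varepsilon(w)\|_{L^2}$ of a rigid displacement. This displacement can be taken to be zero if $w$ vanishes on a fixed open part of the boundary. For $w\in H_0^1$ of any domain, $\|\nabla w\|_{L^2}\le\sqrt2\,\|\varepsilon(w)\|_{L^2}$.

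**LEMMA 3.2.** *Let $\Omega\in\mathcal S_{\rm Lip}$, and let $w\in H^1(\Omega)^d$ vanish on $\Gamma_{\rm D}\cap\partial\Omega$. Write $\|w\|_e=\|\varepsilon(w)\|_{L^2(\Omega)}$. Then, for $0\le j\le m$,*

$$\|w\|_{L^2(Q_j^-)}+\|w-\vartheta(w)R\|_{L^2(Q_j^+)}\le Ct^{d/2}\kappa\|w\|_e,\tag{3.5}$$

$$\Big|\frac1a\int_{S_j}\partial_dw_d-c_j\vartheta(w)\Big|\le C\kappa\|w\|_e\qquad\text{if }P_j\subset\Omega.\tag{3.6}$$

*Moreover,*

$$|\vartheta(w)|\le C\sqrt{\ell/a}\,\|w\|_e,\qquad\text{and}\qquad|\vartheta(w)|\le C\kappa\|w\|_e\ \text{ if }W\subset\Omega.\tag{3.7}$$

*Proof.* We may assume $\|w\|_e=1$. Since $\Psi$ tends smoothly to the identity, the Korn, Sobolev, trace, and extension constants of $B^+$ and of $W\cap\{|x|<12\}$ are bounded. Thus there is a rigid displacement $R'$ with

$$\|w\|_{H^1(B^-)}+\|w-R'\|_{H^1(B^+)}\le C.$$

Write $[z]_X=|X|^{-1/2}\|z\|_{L^2(X)}$. If $X\subset B^\pm$ and $|X|\ge t^d$, then

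$$[z]_X\le|X|^{-1/q}\|z\|_{L^q(B^\pm)}\le C\kappa\|z\|_{H^1(B^\pm)}.\tag{3.8}$$

Here we take $q=6$ if $d=3$. If $d=2$, we take $q=|\log t|$ and use that the Sobolev constant is $O(\sqrt q)$.

For $z\in Z$, consider the cylinder $\{|x'-z|<\ell,\ -\ell<x_d<2\ell\}$. Its intersection $X$ with $\Omega_0$ is a fixed Lipschitz domain scaled by $\ell$. Korn's inequality gives a rigid displacement $R''$ with $[w-R'']_X\le C\ell^{1-d/2}\le C\kappa$.

On the lower third of the cylinder, (3.8) gives $[w]\le C\kappa$. Since $R''$ is affine, it follows that $|R''|\le C\kappa$ on the whole cylinder. On the upper third, (3.8) gives $[w-R']\le C\kappa$. Therefore $[R']\le C\kappa$ there, and $|R'(z)|\le C\kappa$.

It follows that, for some number $\vartheta'$, the rigid displacement $R'-\vartheta'R$ has coefficients $O(\kappa)$. The trace theorem gives $\vartheta(w)=\vartheta'+O(\kappa)$. Hence

$$R'-\vartheta(w)R\ \text{ has coefficients }O(\kappa).\tag{3.9}$$

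Together with (3.8), applied to $w$ and to $w-R'$, this proves (3.5).

Suppose that $P_j\subset\Omega$. The set $Q_j^-\cup(P_j\cap\{x_d<t\})$ is a fixed Lipschitz domain scaled by $t$. By Korn's inequality and the trace theorem, the mean of $w$ over the lower end of $S_j$ is bounded by $C([w]_{Q_j^-}+t^{1-d/2})\le C\kappa$. The same bound holds for the mean of $w-\vartheta(w)R$ over the upper end. The mean of $R\cdot e_d$ over that end is $c_j$, which proves (3.6).

The first part of (3.7) follows from (3.6) with $j=0$, the Cauchy–Schwarz inequality, and (3.2).

Finally, suppose that $W\subset\Omega$. On $W\cap\{|x|<12\}$, subtract a rigid displacement from $w$, extend the difference to $\{|x|<12\}$, and add the rigid displacement back. This extends $w|_W$ to an element of $H_0^1(\{|x|<\Lambda\})^d$ whose strain has norm $O(1)$. Hence $\|\nabla w\|_{L^2(B^+)}\le C$, independently of $\Lambda$. Thus $|\nabla R'|\le C$, and (3.9) gives $|\vartheta(w)|\le C\kappa$. ∎

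## 4. Stress estimates.

### 4.1. The reference shapes.

**LEMMA 4.1.** *Uniformly for $\xi\in\mathcal G$ and $1\le k\le m$,*

$$\big|\widehat h(\xi,\Omega_k)-|b_k|\big|\le2\eta^{1/p}+o(1),\qquad\widehat h(\xi,\Omega_*)=o(1).$$

*Proof. Step 1: an approximate solution.* For $\Omega=\Omega_k$, let $J=\{0,k\}$ and

$$\theta=\frac{\eta b_1+c_k^2b_k}{\eta+c_k^2}.$$

With $\alpha_j$ as in (3.4), we have

$$c_0\alpha_0+c_k\alpha_k=b_1,\qquad\alpha_0=\theta,\qquad|\theta-b_k|\le\eta/2,\qquad|\alpha_0|,|\alpha_k|\le1.\tag{4.1}$$

For $\Omega=\Omega_*$, let $J=\{0\}$ and $\theta=0$, so that $\alpha_0=0$. In both cases, set

$$u^\sharp=\widetilde u_{\xi,\theta}-\nu\sum_{j\in J}\alpha_j\mathbf 1_{S_j}\zeta_j(x_d)\,(x'-y_j,0),\qquad\Sigma=\sum_{j\in J}\alpha_j\mathbf 1_{S_j}\,e_d\otimes e_d.$$

By (3.1) and (3.4),

$$\sigma(u^\sharp)=\Sigma+\ell\mathbf 1_{B^-}\sigma(U_\xi)+E^\sharp.$$

The error $E^\sharp$ is supported in the pins and pads, which have measure $O(\ell^d)$. It is bounded, and it is $O(\ell)$ outside a set of measure $O(t^d)$. Thus $\|E^\sharp\|_{L^2}\le Ct^{d/2}$ by (3.2).

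*Step 2: the energy error.* Let $u=u_{\Omega,\xi}$ and $w=u-u^\sharp$. The field $w$ vanishes on the clamped boundary. The weak equations for $u$ and $U_\xi$ give

$$\int_\Omega\sigma(w):\varepsilon(w)=ab_1\vartheta(w)-\sum_{j\in J}\alpha_j\int_{S_j}\partial_dw_d-\int_\Omega E^\sharp:\varepsilon(w).$$

The first two terms on the right add up to $O(a\kappa\|w\|_e)$. For $\Omega_k$, this follows from (3.6) and (4.1). For $\Omega_*$, it follows from the second part of (3.7). Consequently, $E=\sigma(u)-\Sigma-\ell\mathbf 1_{B^-}\sigma(U_\xi)$ satisfies

$$\|E\|_{L^2(\Omega)}\le Ct^{d/2}|\log t|^{1/2}.\tag{4.2}$$

*Step 3: the $L^p$ error.* After dilation by $1/t$, the boundaries of these shapes are uniformly smooth, and the clamped components are far from the other components. The local Schauder estimates [2] and Korn's inequality therefore provide $c\in(0,1)$ and $C$ with the following property.

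Let $x_0\in\overline\Omega$, and let $X$ and $X'$ be the intersections of $\Omega$ with the balls of center $x_0$ and radii $ct$ and $t$. Suppose that $z$ solves the homogeneous Lamé system in $X'$. On the part of $\partial\Omega$ inside the larger ball, suppose that $z$ either has traction $g$ or vanishes, in which case we put $g=0$. Then

$$\sup_X|\sigma(z)|\le C\big(t^{-d/2}\|\sigma(z)\|_{L^2(X')}+\|g\|_{C^2}\big).\tag{4.3}$$

Cover $\Omega$ by such sets $X$, with bounded overlap of the sets $X'$. If $X'\subset S_j$, apply (4.3) to $u$ minus an affine field of stress $\alpha_je_d\otimes e_d$. That field is traction-free on the side of the shank. Otherwise, apply (4.3) to $u$.

Only $O(1)$ of the sets $X'$ meet a shank without being contained in it, and on these we use $|\Sigma|\le1$. Both $\|g_\xi\|_{C^2}$ and $\ell\mathbf 1_{B^-}\sigma(U_\xi)$ are $O(\ell)$, and they occur only in $\{|x|<9\}$. We raise the local bounds to the power $p\ge2$ and sum them. By (4.2) and (3.2),

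$$\|\sigma(u)-\Sigma\|_{L^p}^p\le C\big(t^{d-pd/2}\|E\|_{L^2}^p+\ell^p+t^d\big)=o(\omega).$$

Hence $\widehat h(\xi,\Omega_*)=o(1)$ and $\widehat h(\xi,\Omega_k)=(|\theta|^p+\eta|\alpha_k|^p)^{1/p}+o(1)$. We conclude with (4.1). ∎

### 4.2. Arbitrary shapes.

For $\Omega\in\mathcal S_{\rm Lip}$, write $u_\xi=u_{\Omega,\xi}$, and let $\sigma_\xi$ be its stress, extended by zero outside $\Omega$. In three dimensions, the von Mises stress does not control the pressure pointwise. The void around each pin lets us recover it.

**LEMMA 4.2.** *There is a constant $C_0$, depending only on $d$ and $p$, such that for small $t$,*

$$\|\sigma_\xi\|_{L^p(T_j)}\le C_0\,h(\xi,\Omega)\qquad(0\le j\le m).$$

*Proof.* We may assume that the right side is finite. By the weak form of (1.1), $\operatorname{div}\sigma_\xi=0$ in $T_j$. Thus $\pi=\operatorname{tr}\sigma_\xi/d$ satisfies $\nabla\pi=-\operatorname{div}\operatorname{dev}\sigma_\xi$ there.

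Cover $T_j$, up to a null set, by segments $X$ of length $3t$ that overlap at most twice. On a bounded Lipschitz domain, a distribution with gradient in $W^{-1,p}$ belongs to $L^p$, and its distance to the constants is controlled by the norm of that gradient [18, 4]. By scaling, there are constants $\pi_X$ such that

$$\|\pi-\pi_X\|_{L^p(X)}\le C(d,p)\|\operatorname{dev}\sigma_\xi\|_{L^p(X)}.$$

Now $\pi=0$ on $X\cap\{0<x_d<\ell_j,\ |x'-y_j|>2t\}$, which occupies at least one third of $X$. The same bound therefore holds for $\|\pi_X\|_{L^p(X)}$, with another constant. Summing over $X$ proves the lemma. ∎

We introduce the normalized rotation of the lever and the normalized moments carried by the pins:

$$\theta_\xi=\frac{\vartheta(u_\xi)}\ell,\qquad F_j(\xi)=\frac{c_j}{\gamma_j\omega}\int_{P_j}(\sigma_\xi)_{dd}.$$

**LEMMA 4.3.** *Let $\Omega\in\mathcal S_{\rm Lip}$ satisfy $\operatorname{Vol}(\Omega)\le MV_0$ and $\sup_{\mathcal G}\widehat h(\cdot,\Omega)\le2$. Uniformly in such shapes and in $\xi,\xi'\in\mathcal G$,*

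$$\sum_{j=0}^mF_j(\xi)=v_1\cdot\xi+o(1),\tag{4.4}$$

$$F_0(\xi)=\theta_\xi+o(1),\qquad|\theta_\xi|\le\widehat h(\xi,\Omega)+o(1),\tag{4.5}$$

$$|F_j(\xi')|\,|\theta_\xi-v_j\cdot\xi|\le C_1\eta^{1-2/p}+o(1)\qquad(1\le j\le m).\tag{4.6}$$

*Here $C_1=4C_0^2\|A^{-1}\|$ does not depend on $\eta$.*

*Proof.* Lemma 4.2 and Hölder's inequality give

$$\|\sigma_\xi\|_{L^q(X)}\le2C_0\,\omega^{1/p}|X|^{1/q-1/p}\qquad\text{for }X\subset T_j,\ q\in\{1,2\}.\tag{4.7}$$

In particular, $\|\sigma_\xi\|_{L^1(X)}=O(\omega)$, and this norm is $o(\omega)$ if $|X|=O(t^d)$.

*Step 1: an energy bound.* The field $w_\xi=u_\xi-\widetilde u_{\xi,0}$ vanishes on the clamped boundary, and $\vartheta(w_\xi)=\ell\theta_\xi$. The weak equations give

$$\int_\Omega\sigma(w_\xi):\varepsilon(w_\xi)=ab_1\vartheta(w_\xi)-\int_{\Omega\setminus B^-}\sigma(\widetilde u_{\xi,0}):\varepsilon(w_\xi).$$

By (3.7), (3.4), and (3.2), the right side is at most $C\sqrt\omega\,\|w_\xi\|_e$. Hence

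$$\|w_\xi\|_e\le C\sqrt\omega,\qquad|\theta_\xi|\le C.\tag{4.8}$$

On the hinge, it follows that

$$\ell\|\sigma_\xi\|_{L^1(P_Z)}\le C\ell^{1+d/2}\sqrt\omega=o(\omega).\tag{4.9}$$

*Step 2: balance of moments.* Let $\psi(x)=\min\{1,\log(\Lambda/|x|)/\log(\Lambda/9)\}$. We test (1.1) with $\ell\chi\psi R$. This field vanishes on $B^-$ and on the wall, and it equals $\widetilde u_{0,1}$ on $D\cap\{|x|<9\}$. The work of the load is $\omega b_1$.

In $W$, the strain of the test field is the symmetric part of $\ell R\otimes\nabla\psi$. It is trace-free because $R(x)\cdot x=0$, and its norm is at most $2\ell t^d$. By the bounds on the volume and on $\widehat h$, the contribution of $\Omega\cap W$ is at most

$$2\ell t^d\int_\Omega s(\sigma_\xi)\le C\ell t^d=o(\omega).$$

By (3.4) and (4.9), the hinge contributes $o(\omega)$. By (3.4) and (4.7), pin $j$ contributes $\omega F_j(\xi)+o(\omega)$. This proves (4.4).

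*Step 3: the gauge.* For $i<d$ and $k\le d$, test (1.1) with $\mathbf 1_{S_0}\zeta_0(x_d)(x-y_0)_i\,e_k$. The gradient of this field is bounded. On $S_0$ it equals $e_k\otimes e_i$, except on a set of measure $O(t^d)$. Thus $\int_{S_0}(\sigma_\xi)_{ki}=o(\omega)$ by (4.7), and

$$\frac1{|S_0|}\int_{S_0}\sigma_\xi=F_0(\xi)\,e_d\otimes e_d+o(1).$$

Jensen's inequality gives $|F_0(\xi)|\le\widehat h(\xi,\Omega)+o(1)$.

The gauge is a fixed part, so $S_0\subset\Omega$. By (3.1), the mean of $\partial_d(u_\xi)_d$ over $S_0$ is $F_0(\xi)+o(1)$. By (3.4), it differs by $O(\ell)$ from the mean of $\partial_d(w_\xi)_d$. The latter mean is $\theta_\xi+o(1)$ by (3.6), (4.8), and (3.2). This proves (4.5).

*Step 4: the links.* Fix $j\ge1$, and put $z=u_\xi-\widetilde u_{\xi,\theta_\xi}$ on $\Omega\cap T_j$. Then $z=w_\xi$ on $Q_j^-$ and $z=w_\xi-\vartheta(w_\xi)R$ on $Q_j^+$.

Choose $\varphi\in C_c^\infty(T_j;[0,1])$ with $\varphi=1$ on $P_j$ and $|\nabla\varphi|\le C/t$. Testing the equation for the load $\xi'$ with $\varphi z$ gives

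$$\int_{P_j\cap\Omega}\sigma_{\xi'}:\varepsilon(z)=-\int_{Q_j^-\cup Q_j^+}\sigma_{\xi'}:\varepsilon(\varphi z).$$

The right side involves only the feet, which are fixed parts. By (3.5), (4.8), and (4.7),

$$\|\varepsilon(\varphi z)\|_{L^2(Q_j^\pm)}\le C\sqrt\omega\,|\log t|^{1/2},\qquad\|\sigma_{\xi'}\|_{L^2(Q_j^\pm)}\le C\sqrt\omega\,(t^d/\omega)^{1/2-1/p}.$$

Since $p>2$, the product of these bounds is $o(\omega)$ by (3.2). Using (3.4), we obtain

$$\int_{P_j\cap\Omega}\sigma_{\xi'}:A^{-1}\sigma_\xi=\omega\,F_j(\xi')\,(\theta_\xi-v_j\cdot\xi)+o(\omega).$$

By (4.7), the absolute value of the left side is at most

$$C_1\omega^{2/p}|P_j|^{1-2/p}=C_1\eta^{1-2/p}\omega\,(1+o(1)).$$

This proves (4.6). ∎

### 4.3. Proof of Proposition 2.2.

Choose $\eta$ such that

$$2\eta^{1/p}<\delta,\qquad C_1\eta^{1-2/p}<\frac{\delta^2}{4m}.\tag{4.10}$$

For small $t$, Lemma 4.1 gives (i) for $\widehat h$. Let $\Omega$ satisfy the assumptions of Lemma 4.3. There are two cases.

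Suppose first that $|F_j(\xi')|\le\delta/(2m)$ for all $j\ge1$ and all $\xi'\in\mathcal G$. Then (4.4) and (4.5) give $|\theta_\xi-v_1\cdot\xi|\le\delta/2+o(1)$ for all $\xi\in\mathcal G$.

Otherwise, $|F_j(\xi')|>\delta/(2m)$ for some $j\ge1$ and some $\xi'\in\mathcal G$. Then (4.6) and (4.10) give $|\theta_\xi-v_j\cdot\xi|\le\delta/2+o(1)$ for all $\xi\in\mathcal G$.

In either case, by (4.5), a single index $j$ satisfies

$$\widehat h(\xi,\Omega)\ge|v_j\cdot\xi|-\delta/2-o(1)\qquad\text{for all }\xi\in\mathcal G.$$

The error is uniform in $\Omega$, so one sufficiently small $t$ gives (ii) for $\widehat h$. Finally, multiplying the loads (3.3) by $\omega^{-1/p}$ turns $\widehat h$ into $h$. ∎

## 5. Conclusions and perspectives.

For the $L^p$-norm of the von Mises stress with $d<p<\infty$, and over design problems with fixed parts, the relative inradius is the exact guarantee offered by a set of load cases. Adapting the load cases to the structure does not improve it. Allowing any fixed factor of error in the volume does not improve it either. In this setting, the curse of dimensionality anticipated in [8] holds at every fixed safety factor.

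The design problem depends on $\delta$ and $M$, and its geometry degenerates as these requirements become stricter. There is therefore no conflict with the convergence theorem of [8], which concerns one fixed problem. We claim no asymptotic rate at a fixed cone parameter. The results also give no lower bound for the subdifferential method of [8, section 3], which does not solve multiscenario problems.

Two questions remain open. The first is whether the results persist when the whole structure is optimizable; our proof needs the gauge, the hinge, and the two massive parts to be fixed. The second concerns $d=3$ and $2<p\le3$. Beyond $p>2$, the assumption $p>d$ is used only to obtain $\ell^p=o(\omega)$ with slender pins, so that the stress in the base is negligible.

## Appendix A. Parameters of the construction.

The parameters are listed in the order in which they are chosen.

| Parameter | Role | Choice |
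|---|---|---|
| $v_1,\dots,v_m$ | prescribed stress responses | a net of the dual unit sphere in Theorem 2.3 |
| $f_\xi$ | traction on the base | Lemma 3.1 |
| $\beta$ | slenderness exponent | $\max\{\frac{d-1}{p-1},\frac d{d+2}\}<\beta<1$ |
| $\eta$ | ratio of link length to gauge length | (4.10) |
| $t$ | radius of the pins | sufficiently small |
| $\ell$ | length of the gauge | $t^\beta$ |
| $\Lambda$ | distance to the wall | $\exp(t^{-d})$ |
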